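\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbf{R}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{A short proof of the complexity of the Inexact Proximal Point Algorithm under H\"olderian Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent It has long been known that the speed of the Proximal Point Algorithm (PPA) depends on how fast the objective grows away from its minimizers. P\u atra\c scu and Irofti proved nonasymptotic bounds for inexact PPA under $\gamma$-H\"olderian growth, with iteration complexity $\BO(\log(1/\epsilon))$ for $\gamma\in[1,2]$ and $\BO(1/\epsilon^{\gamma-2})$ for $\gamma>2$. We prove their main theorem, with the same constants, in about one page. Strong convexity of the proximal subproblem and the triangle inequality give a one-step bound with a free threshold. The three parts of the theorem follow from three choices of this threshold. No subgradients, Moreau envelopes or auxiliary lemmas on sequences are needed.
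\end{abstract}

\section{Introduction}

We consider the convex, possibly nonsmooth, problem
\[
F^*=\min_{x\in\rset^n}F(x),
\]
where $F:\rset^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and its set of minimizers $X^*$ is nonempty. Throughout, $F$ has $\gamma$-H\"olderian growth: for some $\gamma\ge1$ and $\sigma_F>0$,
\[
\gamma\text{-HG}:\qquad F(x)-F^*\ge\sigma_F\dist_{X^*}^{\gamma}(x)\qquad\forall x\in\dom F.
\]
The cases $\gamma=1$ and $\gamma=2$ are called weak sharp minima (WSM) and quadratic growth (QG).

The Proximal Point Algorithm has been studied under such conditions since the work of Kort and Bertsekas \cite{KB} and Rockafellar \cite{Roc}. Finite termination under WSM is proved in \cite{Fer}, and nonasymptotic rates for $\gamma\in[1,2]$ are given in \cite{TSS}. Grimmer \cite{Gri} deduces rates in function value for exact PPA, for every $\gamma$, from the sharp case.

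Another line of work starts from an error bound on the subdifferential, or on a monotone operator \cite{Luq,LM,WLN}. Recent accounts include \cite{LDZ}, for linear convergence, and \cite[Section 8.4]{JSY}, for H\"olderian rates. The usual argument in this setting combines the error bound with firm nonexpansiveness. It is short, but under WSM it gives an iteration count that is quadratic in the initial distance, whereas the theorem below gives a linear one.

P\u atra\c scu and Irofti \cite[Theorem 4.1]{PI} bound the distance to $X^*$ at every iteration of inexact PPA (IPPA), for every $\gamma\ge1$ and with absolute errors. Their proof rests on six auxiliary results. The first transfers growth from $F$ to its Moreau envelope. The second is a descent estimate involving the envelope, and the third turns these into a recurrence for each growth regime. Three different lemmas on sequences then solve the recurrences.

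The earlier result closest to our argument is the inequality
\begin{equation}\label{classical}
u+\mu\sigma_Fu^{\gamma-1}\le r\qquad\text{if }u>0,
\end{equation}
where $r$ and $u$ are the distances to $X^*$ before and after an exact proximal step with stepsize $\mu$. This inequality is not ours. It appears in Bertsekas's analysis of exact PPA \cite[Section 5.1]{Ber}, which builds on \cite{KB}. The proof there uses the subgradient optimality condition, the projections of both points onto $X^*$, the obtuse-angle property of projections and the Cauchy--Schwarz inequality.

\medskip
\noindent\textbf{Contributions}. The theorem belongs to \cite{PI}. We simplify both the geometric and the scalar part of its proof.

\smallskip
\noindent\textit{One step}. We read \eqref{classical} directly from the standard three-point inequality, by bounding each of its terms through distances to $X^*$. This replaces both the envelope estimates of \cite{PI} and the projection argument of \cite{Ber}.

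\smallskip
\noindent\textit{Many steps}. Rather than solve the implicit recurrence \eqref{classical}, we make it explicit with a free threshold and apply it to an upper bound on the current distance. Each part of the theorem then takes a few lines. In particular, the rate function of \cite{PI} need not be shown to be monotone.

\smallskip
\noindent\textit{Iteration complexity}. One integral gives the complexity orders for all $\gamma\ge1$. For $\gamma>2$ it also shows that polynomially decaying errors suffice, where \cite[Corollary 4.4]{PI} uses geometric decay. The restarted schemes and inner routines of \cite[Sections 5--6]{PI} are not treated here.

\subsection{Notations and preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $\pi_{X^*}$ for the projection onto $X^*$, and $h^{(k)}$ for the $k$-fold composition of $h$, with $h^{(0)}$ the identity. We use the convention $0^0=1$. The stepsize $\mu>0$ is fixed, and
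\[
a:=\mu\sigma_F,\qquad \prox_\mu^F(x):=\arg\min_z\;F(z)+\frac1{2\mu}\norm{z-x}^2 .
\]
Two standard facts are used. First, $\dist_{X^*}$ is $1$-Lipschitz, by the triangle inequality. Second, $p=\prox_\mu^F(x)$ satisfies the three-point inequality
\begin{equation}\label{threepoint}
2\mu\,[F(p)-F(z)]+\norm{p-x}^2+\norm{p-z}^2\le\norm{x-z}^2\qquad\forall z\in\dom F.
\end{equation}
Indeed, $p$ minimizes $G=2\mu F+\norm{\cdot-x}^2$, so for $t\in(0,1)$,
\[
G(p)\le G((1-t)p+tz)\le(1-t)G(p)+tG(z)-t(1-t)\norm{p-z}^2 .
\]
Subtracting $(1-t)G(p)$, dividing by $t$ and letting $t\to0$ gives \eqref{threepoint}.

\smallskip
\noindent\textit{Paper structure}. Section \ref{sec:growth} states the one-step bound and Section \ref{sec:ippa} adds the errors. Section \ref{sec:complexity} contains the theorem and the iteration counts. Their proofs are collected in the Appendix.

\section{H\"olderian growth and the proximal mapping}\label{sec:growth}

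Our only lemma says that a proximal step either lands within distance $s$ of the optimal set or reduces the distance by at least $as^{\gamma-1}$.

\begin{lemma}\label{lem}
For every $x\in\rset^n$ and every $s\ge0$,
\[
\dist_{X^*}\big(\prox_\mu^F(x)\big)\le\max\big\{s,\;\dist_{X^*}(x)-as^{\gamma-1}\big\}.
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Outside the tube of radius $s$ around $X^*$, the method therefore behaves as it would under WSM with modulus $\sigma_Fs^{\gamma-1}$. A similar view of H\"olderian growth underlies the reductions in \cite{Gri}.

\begin{remark}
The bound is attained for each $s>0$. On the real line, take $F(x)=\sigma_F\max\{s^{\gamma-1}|x|,|x|^\gamma\}$. Its proximal mapping sends $s+as^{\gamma-1}$ to $s$.
\end{remark}

\section{The inexact Proximal Point iteration}\label{sec:ippa}

Given $x^0\in\rset^n$ and tolerances $\delta_k\ge0$, IPPA produces any sequence such that
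\[
\norm{x^{k+1}-\prox_\mu^F(x^k)}\le\delta_k\qquad\forall k\ge0 .
\]
A stopping test only truncates this sequence, so we omit it. Put $r_k:=\dist_{X^*}(x^k)$. Since the distance is $1$-Lipschitz, Lemma \ref{lem} gives, for every $s\ge0$,
\begin{equation}\label{step}
r_k\le R\quad\Longrightarrow\quad r_{k+1}\le\max\{s,\;R-as^{\gamma-1}\}+\delta_k .
\end{equation}
All the bounds on $r_k$ below follow from \eqref{step} alone.

\section{Convergence rates and iteration complexity of IPPA}\label{sec:complexity}

The rates of \cite{PI} involve the constants
\[
\varphi:=\min_{t\in[0,1]}\big[t^\gamma+(1-t)^2\big]\in(0,\tfrac34],\qquad\lambda:=\sqrt{1-\varphi}\in(0,1).
\]

\begin{theorem}[{\cite[Theorem 4.1]{PI}}]\label{main}
The iterates of IPPA satisfy the following bounds.

\smallskip
\noindent$(i)$ If $\gamma=1$, $\{\delta_k\}$ is nonincreasing and $r_0\ge a$, then for all $k\ge1$,
\[
r_k\le\max\Big\{r_0-\sum_{i=0}^{k-1}(a-\delta_i),\;\delta_{k-1}\Big\}.
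\]

\noindent$(ii)$ If $\gamma=2$ and $\sum_{i\ge0}\delta_i\le\Gamma<\infty$, then for all $k\ge0$,
\[
r_k\le\Big[\frac1{1+2a}\Big]^{\frac{k-4}4}(r_0+\Gamma)+\Big(1+\frac1{\sqrt{1+2a}-1}\Big)\sup_{i>\lceil k/2\rceil}\delta_i .
\]
For nonincreasing tolerances the supremum equals $\delta_{\lceil k/2\rceil+1}$.

\smallskip
\noindent$(iii)$ If $\gamma\in(1,2)$ or $\gamma>2$, then for arbitrary tolerances and all $k\ge0$,
\[
r_k\le\max\{h^{(k)}(r_0),\;\bar\delta_k\},
\]
where
\[
h(r)=\begin{cases}
\max\big\{r-\frac{a\varphi}2r^{\gamma-1},\;\frac{1+\lambda}2r\big\},&\gamma\in(1,2),\\[3pt]
\max\big\{r-\frac{a\varphi}2r^{\gamma-1},\;\frac{1+\lambda}2r,\;\big(1-\frac1{\gamma-1}\big)r\big\},&\gamma>2,
\end{cases}
\]
and
\[
\hat\delta_k=\max\Big\{\Big(\frac{2\delta_k}{a\varphi}\Big)^{\frac1{\gamma-1}},\;\frac{2\delta_k}{1-\lambda}\Big\},\qquad
\bar\delta_0=\hat\delta_0,\qquad
\bar\delta_k=\max\{h(\bar\delta_{k-1}),\hat\delta_k\}.
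\]
\end{theorem}
\begin{proof}
The three parts come from \eqref{step} with $s=0$, $s=R/(1+a)$ and $s=\lambda R$, respectively. See the Appendix.
\end{proof}

\begin{remark}
Our statement makes explicit two points that are implicit in \cite{PI}. The initial value $\bar\delta_0=\hat\delta_0$ is the one used there in the proof of Corollary 4.4. Also, part $(ii)$ is printed there with $\delta_{\lceil k/2\rceil+1}$ in place of the supremum, and is derived from a lemma that assumes nonincreasing tolerances. That form fails without this assumption. Take $F(x)=x^2$, $\mu=\sigma_F=1$, $x^0=1/2$, $\Gamma=2$, $\delta_7=1$ and all other $\delta_i=0$. Then $x^8=x^7/3+1>1$ is an admissible iterate, while the printed bound equals $5/6$. The form with the supremum holds with or without monotonicity.
\end{remark}

Under WSM, errors that are small but do not vanish still allow finite termination, as in \cite[Corollary 4.2]{PI}.

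\begin{corollary}\label{cor:sharp}
Let $\gamma=1$ and $\delta_k\le\delta<a$ for all $k$. Then $r_k\le\max\{\delta,\;r_0-k(a-\delta)\}$. In particular, for $k\ge r_0/(a-\delta)$ we have $r_k\le\delta$ and $\prox_\mu^F(x^k)=\pi_{X^*}(x^k)$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

For general $\gamma\ge1$, the progress of one step is measured by the nondecreasing function
\begin{equation}\label{gdef}
g(r):=\tfrac12\min\{a\varphi\,r^{\gamma-1},\;(1-\lambda)r\},\qquad r\ge0 .
\end{equation}
The next result covers exact and inexact PPA together, and gives the orders in $\epsilon$ announced in \cite{PI}.

\begin{corollary}\label{cor:count}
Let $\gamma\ge1$, $D:=r_0+\sum_{i\ge0}\delta_i<\infty$ and $0<\epsilon\le D$. If $m\ge0$ is an integer such that $\delta_k\le g(\epsilon)$ for all $k\ge m$, then $r_k\le\epsilon$ whenever
\begin{equation}\label{count}
k\ge m+\frac2{1-\lambda}\log\frac D\epsilon+\frac2{a\varphi}\int_\epsilon^Dt^{1-\gamma}\,dt .
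\end{equation}
In particular, if $\delta_k\le\delta_0q^k$ for some $q\in(0,1)$, which includes exact PPA, then the number of iterations needed to reach $r_k\le\epsilon$ is
\[
\BO(\log(1/\epsilon))\quad\text{for }\gamma\in[1,2],\qquad\qquad\BO(1/\epsilon^{\gamma-2})\quad\text{for }\gamma>2 .
\]
For $\gamma>2$ the same order holds as soon as $\delta_k=\BO\big(k^{-(\gamma-1)/(\gamma-2)}\big)$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

The comparison with an integral used here is a standard device. Compare the desingularizing functions in \cite{BNPS}.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $p=\prox_\mu^F(x)$, $r=\dist_{X^*}(x)$, $u=\dist_{X^*}(p)$ and $z=\pi_{X^*}(x)$. Then
\[
F(p)-F(z)\ge\sigma_Fu^\gamma,\qquad\norm{p-x}\ge|r-u|,\qquad\norm{p-z}\ge u .
\]
Hence \eqref{threepoint} gives
\[
2au^\gamma+(r-u)^2+u^2\le r^2,\qquad\text{that is,}\qquad u^2+au^\gamma\le ru .
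\]
If $u>s$, dividing by $u$ yields $u\le r-au^{\gamma-1}\le r-as^{\gamma-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(i)$ Let $A_k=r_0-\sum_{i<k}(a-\delta_i)$. Suppose that $r_k\le R:=\max\{A_k,a\}$, which is true for $k=0$. Then \eqref{step} with $s=0$ gives the required bound at index $k+1$:
\[
r_{k+1}\le R-a+\delta_k=\max\{A_{k+1},\delta_k\}.
\]
The induction continues because $\delta_k\le\max\{A_{k+1},a\}$. Indeed, if $\delta_k>a$, then $\delta_i>a$ for all $i\le k$, and so $A_{k+1}\ge r_0-a+\delta_k\ge\delta_k$.

\medskip
\noindent$(ii)$ Let $\theta=(1+2a)^{-1/2}\ge(1+a)^{-1}$. Taking $R=r_k$ and $s=r_k/(1+a)$ in \eqref{step} gives $r_{k+1}\le r_k/(1+a)+\delta_k\le\theta r_k+\delta_k$. Therefore
\[
r_k\le\theta^kr_0+\sum_{i<k}\theta^{k-1-i}\delta_i
\le\theta^{\frac{k-4}2}(r_0+\Gamma)+\frac1{1-\theta}\sup_{i>\lceil k/2\rceil}\delta_i .
\]
Here we used $k-1-i\ge(k-4)/2$ for $i\le\lceil k/2\rceil$, and bounded the other weights by a geometric series. This is the claim, since $\frac1{1-\theta}=1+\frac1{\sqrt{1+2a}-1}$.

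\medskip
\noindent$(iii)$ Taking $t=\lambda$ in the definition of $\varphi$ gives $1-\lambda^2\le\lambda^\gamma+(1-\lambda)^2$. Thus
\[
\lambda^{\gamma-1}\ge2(1-\lambda)\ge1-\lambda^2=\varphi .
\]
For $s=\lambda R$, the maximum in \eqref{step} is therefore at most $\max\{\lambda R,\,R-a\varphi R^{\gamma-1}\}=R-2g(R)$, with $g$ as in \eqref{gdef}. So, for every $\gamma\ge1$,
\begin{equation}\label{shrink}
r_k\le R\ \text{ and }\ \delta_k\le g(R)\quad\Longrightarrow\quad r_{k+1}\le R-g(R).
\end{equation}
By the definitions of $h$ and $\hat\delta_k$, we have $R-g(R)\le h(R)$, and $\delta_k\le g(R)$ is equivalent to $R\ge\hat\delta_k$.

Now let $R_k=\max\{h^{(k)}(r_0),\bar\delta_k\}$, so that $r_0\le R_0$ and $R_k\ge\hat\delta_k$. If $r_k\le R_k$, then \eqref{shrink} gives $r_{k+1}\le h(R_k)$. The number $h(R_k)$ equals either $h^{(k+1)}(r_0)$ or $h(\bar\delta_k)$, and both are at most $R_{k+1}$. This completes the induction.
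\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
With $s=0$, \eqref{step} gives $r_{k+1}\le\max\{\delta,\,r_k-(a-\delta)\}$, and the bound follows by induction. Once $r_k\le\delta<a$, Lemma \ref{lem} with $s=0$ shows that $\prox_\mu^F(x^k)\in X^*$. Since $F$ is constant on $X^*$, this point minimizes $\norm{\cdot-x^k}$ over $X^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
By \eqref{step} with $s=R=r_k$, we have $r_{k+1}\le r_k+\delta_k$, and hence $r_m\le D$. By \eqref{shrink} with $R=\epsilon$, if $r_i\le\epsilon$ for some $i\ge m$, then the same holds at all later indices.

Suppose that $r_k>\epsilon$ for some $k\ge m$. For $m\le i<k$ we then have $r_i>\epsilon$, so $\delta_i\le g(r_i)$, and \eqref{shrink} gives $r_i-r_{i+1}\ge g(r_i)$. As $g$ is nondecreasing,
\[
k-m\le\sum_{i=m}^{k-1}\int_{r_{i+1}}^{r_i}\frac{dt}{g(t)}
<\int_\epsilon^D\frac{dt}{g(t)}
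\le\int_\epsilon^D\Big(\frac2{(1-\lambda)t}+\frac{2t^{1-\gamma}}{a\varphi}\Big)dt .
\]
Thus $k$ does not satisfy \eqref{count}, which proves the first claim.

As $\epsilon\to0$, the integral in \eqref{count} stays bounded for $\gamma<2$, equals $\log(D/\epsilon)$ for $\gamma=2$, and is at most $\epsilon^{2-\gamma}/(\gamma-2)$ for $\gamma>2$. Moreover, $g(\epsilon)\ge g(1)\,\epsilon^{\max\{1,\gamma-1\}}$ for $\epsilon\le1$. Geometrically decaying tolerances therefore allow $m=\BO(\log(1/\epsilon))$. For $\gamma>2$, tolerances of order $k^{-(\gamma-1)/(\gamma-2)}$ are summable and allow $m=\BO(\epsilon^{2-\gamma})$.
\end{proof}

\end{document}
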